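# ON THE INFLUENCE OF THE PRIOR IN BAYES MINIMAX ESTIMATION

Claude

*Autonomous unpublished manuscript*

The mean of a $k$-variate normal distribution with identity covariance is to be estimated under quadratic loss. We prove that a minimax generalized Bayes estimator never moves the observation by more than $\Lambda\sqrt k$, where $\Lambda\approx1.848$ is defined by an ordinary differential equation. The constant is best possible as $k\to\infty$, even for proper priors and arbitrarily remote observations. For spherical priors with minimax Bayes rules, and for priors whose marginal density has a superharmonic square root, the corresponding constant is $\sqrt2$. Hence, in high dimension, some proper Bayes minimax estimators lie at uniform distance of order $\sqrt k$ from every generalized Bayes estimator satisfying Stein's superharmonicity condition.

*AMS subject classifications.* Primary 62C20, 62C10; secondary 62C15, 62F35.

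*Key words and phrases.* Bounded influence, minimaxity, multivariate normal mean, mutual information, proper Bayes, superharmonic functions.

## 1. Introduction

Heavy-tailed priors for a normal mean are recommended on two grounds. They can give minimax estimators, and they can give way to the data when prior and data conflict. The second property concerns the difference $\gamma(x)=\delta(x)-x$ between the posterior mean and the observation. The prior has *bounded influence* if $\gamma$ is bounded, and we say that it is *rejected* if $\gamma(x)\to0$ as $\|x\|\to\infty$; see Dawid [4] and Pericchi and Smith [11].

Strawderman [13] found the first proper Bayes minimax estimators. Stein [12] showed that a Bayes estimator is minimax when the square root of the marginal density $m$ is superharmonic. Fourdrinier, Strawderman and Wells [5] turned this condition into a method of construction for spherical variance mixtures of normals, including Student priors. Their closing section connects the tails needed for minimaxity with bounded influence and rejection. Recent work treats other spherical priors [6], the half-Cauchy prior [10] and proper priors with several shrinkage targets [1], in each case by verifying Stein's condition.

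This suggests two questions. How much robustness does minimaxity itself guarantee? And do the priors accessible to the method of [5] exhibit all the influence that minimaxity permits? The closest earlier result is due to Brown ([2], Section 3.3), who linked boundedness of the risk to boundedness of $\gamma$ on the convex hull of the support of the prior. Boundedness as such is therefore not new, but we know of no earlier determination of the best bound.

We show that every minimax generalized Bayes estimator satisfies $\|\gamma(x)\|\le\Lambda\sqrt k$ for all $x$, with $\Lambda\approx1.848$. For large $k$ we construct proper Bayes minimax estimators that nearly attain this bound along a sequence tending to infinity. In particular, minimaxity does not imply rejection. Either restriction made in [5], sphericity or superharmonicity of $\sqrt m$, lowers the asymptotic constant to exactly $\sqrt2$.

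Section 2 fixes notation and defines $\Lambda$. Section 3 proves the upper bounds, and Section 4 gives the examples that match them. Section 5 contains some final remarks.

## 2. Marginals and influence

### 2.1. The model

Let $X=\theta+Z$, where $Z\sim\mathcal N_k(0,I_k)$ and $k\ge3$, and let the loss be $\|\delta-\theta\|^2$. A *prior* is a nonzero measure $\nu$, possibly infinite, whose marginal
$$m(x)=(2\pi)^{-k/2}\int e^{-\|x-\theta\|^2/2}\,d\nu(\theta)$$
is finite everywhere. Its posterior mean is $\delta(x)=x+\gamma(x)$, where $\gamma=\nabla\log m$. We call the prior *minimax* if $E_\theta\|\delta(X)-\theta\|^2\le k$ for all $\theta$.

The function $\log m(x)+\|x\|^2/2$ is convex. Its gradient is $\delta$ and its Hessian is the posterior covariance matrix. Stein's unbiased estimator of the risk [12] is
$$k+2\operatorname{div}\gamma+\|\gamma\|^2=k+4\Delta\sqrt m/\sqrt m.\tag{1}$$

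We also use a familiar gradient bound (compare [9]). If $0<h\le\bar h$, where $\bar h$ is a constant, and $\log h(x)+\|x\|^2/2$ is smooth and convex, then
$$\|\nabla\log h\|^2\le2\log(\bar h/h).\tag{2}$$
To see this, put $w=\nabla\log h(x)$ in the inequality $\log h(x+w)\ge\log h(x)+w\cdot\nabla\log h(x)-\|w\|^2/2$.

### 2.2. The constant $\Lambda$

**LEMMA 1.** *The problem*
$$Y\,(Y'+\cos\alpha)=\left(\tfrac12+\cos\alpha\right)\tan(\alpha/2),\qquad Y(0+)=0,\tag{3}$$
*has a unique positive solution on $(0,\pi/2]$. It satisfies $\alpha/2\le Y\le\tan(\alpha/2)$ and $Y'\ge1/2$.*

**PROOF.** When (3) is solved for $Y'$, the right side is decreasing in $Y>0$. The squared difference of two solutions is therefore nonincreasing, which gives uniqueness. The function $\alpha/2$ is a subsolution and $\tan(\alpha/2)$ is a supersolution, and between them $1/2\le Y'\le2$. The solutions started at $(1/n,1/(2n))$ remain in this region, and the Arzelà–Ascoli theorem gives the required limit. $\square$

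Define
$$\Lambda=1+Y(\pi/2).$$
Lemma 1 gives $1+\pi/4\le\Lambda\le2$. Numerical summation of the series $Y=\alpha/2+\alpha^3/48-7\alpha^5/5120-\cdots$ gives $\Lambda\approx1.848$. This decimal value is not used in any proof.

For $0\le\alpha\le\pi/2$ we abbreviate
$$c=\cos\alpha,\quad s=\sin\alpha,\quad t=1-c,\quad T=\tan(\alpha/2),\quad \eta=Y+s,\quad \ell=\frac{1+2c}{1+c}.$$
Thus $s=T(1+c)$, $Ts=t$ and $T^2=t/(1+c)$. We also put
$$J(c)=c-\tfrac12\log(1+c),\qquad j(c)=J(c)-\tfrac c2,\qquad\kappa=j(1).$$
Then $\ell=2J'(c)$, and (3) reads
$$Y\eta'=s\ell/2.\tag{4}$$

## 3. The bound

The risk is an average, and it is not obvious that it can control $\delta$ sharply at a single point. The link is that the posteriors at all other points are exponential tilts of the posterior at that point. We bound the entropy cost of tilting from below by a mutual information. This leads to a differential inequality, in the spirit of Hodges and Lehmann [8].

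**THEOREM 1.** *For every minimax prior on $\mathbb R^k$ and every $x$,*
$$\|\delta(x)-x\|\le\Lambda\sqrt k.$$

**PROOF OF THEOREM 1.** After a translation and a rotation, we may take $x=0$ and $\delta(0)=g\sqrt k\,e_1$ with $g\ge0$. Let $P_x$ be the posterior given $x$, and set $\Psi(x)=\log\{m(x)/m(0)\}+\|x\|^2/2$. Then
$$dP_x/dP_0=e^{\theta\cdot x-\Psi(x)},\qquad \delta(0)\cdot x\le\Psi(x)\le\delta(x)\cdot x.$$
For real $y$, let $X=y\sqrt k\,e_1+Z$ and $f(y)=E\Psi(X)/k$. Finiteness of the risk makes $f$ finite, and convexity justifies differentiation under the expectation. Hence
$$f(y)\ge gy,\qquad f'(y)=E\delta_1(X)/\sqrt k.\tag{5}$$

Fix $y$ and define $p$, $v$ and $d$ by
$$p=f'(y)-y,\qquad kv=E\|\delta(X)-E\delta(X)\|^2,\qquad kd=E[Z\cdot\delta(X)]=E\operatorname{div}\delta(X).$$
Stein's identity applies here because $\delta(X)$ is square integrable and $\delta_i$ is nondecreasing in $x_i$. Minimaxity gives $p^2+v\le1$. With $q=\sqrt{1-p^2}$, Schwarz's inequality yields $0\le d\le\sqrt v\le q$.

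Given $X$, draw $\Theta$ from $P_X$. Then $E[Z\cdot\Theta]=kd$ and $E\|\Theta-E\Theta\|^2=k(v+d)$. We use two standard facts about mutual information (see [3], Chapter 10). For any function $\hat Z$ of $\Theta$,
$$E\,\mathrm{KL}(P_X\,\|\,P_0)\ \ge\ I(Z;\Theta)\ \ge\ -\frac k2\log\frac{E\|Z-\hat Z\|^2}{k}.\tag{6}$$
The difference in the first inequality is the divergence of the law of $\Theta$ from $P_0$. The second inequality is the Gaussian rate–distortion bound.

The left side of (6) equals $E[X\cdot\delta(X)-\Psi(X)]=k(yf'+d-f)$. If $d>0$, the choice $\hat Z=d(\Theta-E\Theta)/(q^2+d)$ gives
$$f-yf'\le d+\tfrac12\log\Big(1-\frac{d^2}{q^2+d}\Big).$$
The right side is at most $J(q)$, because
$$(1+q)\Big(1-\frac{d^2}{q^2+d}\Big)=1+(q-d)\frac{q^2+qd+d}{q^2+d}\le1+2(q-d)\le e^{2(q-d)}.$$
If $d=0$, then $f-yf'\le0\le J(q)$ directly. In both cases,
$$f(y)-y^2\le L_y(p):=yp+J\big(\sqrt{1-p^2}\big).\tag{7}$$

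Define $f_*$ on $[0,\Lambda-1]$ parametrically by $f_*(Y)=Y\eta+J(c)$. By (4), $f_*'(Y)=\eta$. Also $f_*(Y)-Y^2=L_Y(s)$. For $s\le p<1$,
$$L_Y'(p)=Y-\frac p2\Big(\frac1q+\frac1{1+q}\Big)\le Y-\frac{s}{1+c}=Y-T\le0.$$
So if $f(Y)>f_*(Y)$ at an interior point, (7) forces $p<s$, that is, $f'(Y)<f_*'(Y)$.

Thus $f-f_*$ decreases wherever it is positive. Since $f(0)\le J(1)=f_*(0)$, it is never positive. At the right endpoint, (5) now gives
$$g(\Lambda-1)\le f_*(\Lambda-1)=(\Lambda-1)\Lambda.\qquad\square$$

**COROLLARY 1.** *Every admissible minimax estimator satisfies $\|\delta(x)-x\|\le\Lambda\sqrt k$ for almost every $x$.*

**PROOF.** By Brown ([2], Theorem 3.1.1), an admissible estimator agrees almost everywhere with the posterior mean of a prior in the sense of Section 2.1. $\square$

**COMMENT 1.** Minimaxity alone gives no bound, as the James–Stein estimator shows near the origin.

Under either of the restrictions made in [5], the constant is smaller. Part (i) below is an elementary consequence of Stein's formula, recorded for comparison.

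**THEOREM 2.** (i) *If $\sqrt m$ is superharmonic, then $\|\gamma\|\le\sqrt{2k}$.*

(ii) *If the prior is spherical and minimax, then $\|\gamma\|\le(\sqrt2+14k^{-1/4})\sqrt k$, and $\gamma(x)\to0$ as $\|x\|\to\infty$.*

**PROOF.** Part (i) follows from (1) and $\operatorname{div}\gamma\ge-k$.

For (ii), write $\gamma(x)=\sqrt k\,\psi(\|x\|/\sqrt k)\,x/\|x\|$. The function $\rho+\psi(\rho)$ is nonnegative and nondecreasing, and $|\psi|\le2$ by Theorem 1. Given $\rho\ge1$, take $\|\theta\|^2=k(\rho^2-1)$ and put
$$R=\|X\|/\sqrt k,\qquad S=Z\cdot X/(\sqrt k\,\|X\|).$$
Then $E(R-\rho)^2\le E(R^2-\rho^2)^2/\rho^2\le4/k$. The identity $\rho S-1=(\rho-R)S+(Z\cdot X/k-1)$ gives $E|S-1/\rho|\le4/\sqrt k$.

Minimaxity says that $E[\psi(R)^2+2\psi(R)S]\le0$. With $h=k^{-1/4}$, Jensen's inequality gives $(E\psi(R)+1/\rho)^2\le\rho^{-2}+16h^2$. Therefore
$$-2/\rho-4h\le E\psi(R)\le4h.$$
With probability at least $1-2h$ we have $|R-\rho|\le h$, and then $\psi(\rho-h)-2h\le\psi(R)\le\psi(\rho+h)+2h$. Consequently
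$$\psi(\rho-h)\le14h,\qquad\psi(\rho+h)\ge-2/\rho-14h\qquad(\rho\ge1).$$
The first inequality and monotonicity give $\psi\le1+14h$ everywhere. The second, used for $\rho\ge\sqrt2$, combines with $\psi(\rho)\ge-\rho$ to give $\psi\ge-\sqrt2-14h$ everywhere.

For the last assertion, average the inequality $E_\theta[\|\gamma\|^2+2Z\cdot\gamma]\le0$ over $\theta\sim\mathcal N_k(0,(\rho^2-1)I_k)$. In this model $E[Z\mid X]=X/\rho^2$, so Schwarz's inequality gives
$$E\|\gamma(\rho Z)\|^2\le4k/\rho^2.\tag{8}$$
Fix $k$ and $\varepsilon>0$. If $|\psi(\rho)|\ge2\varepsilon$, monotonicity gives $|\psi|\ge\varepsilon$ on an interval of length $\varepsilon$ with endpoint $\rho$. The left side of (8) is then at least a positive constant times $1/\rho$. This is impossible for large $\rho$. $\square$

**COMMENT 2.** Inequality (8) does not use sphericity, so every minimax prior is rejected in this mean square sense. Theorem 3 shows that pointwise rejection can nevertheless fail.

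## 4. Examples

### 4.1. Strawderman-type priors

Let $k\ge5$, and mix $\mathcal N_k(0,vI_k)$ with a density proportional to $(1+v)^{-(k-2)/2}$. This prior is proper and spherical, and $\sqrt m$ is superharmonic ([5], Section 4.1, with $b=0$).

Here $\gamma(x)=-E[(1+v)^{-1}\mid x]\,x$. When $\|x\|^2=2k$, the posterior law of $(1+v)^{-1}$ is gamma with shape $k-2$ and rate $k$, conditioned to lie below $1$. Its mean tends to $1$, so $\|\gamma(x)\|/\sqrt k\to\sqrt2$. The constant $\sqrt2$ is therefore sharp in both parts of Theorem 2.

### 4.2. Priors of nearly maximal influence

**THEOREM 3.** *Let $\Lambda'<\Lambda$. For all sufficiently large $k$ there is a proper prior, a location and variance mixture of normal distributions, whose Bayes estimator has risk less than $k$ at every $\theta$ and satisfies*
$$\limsup_{\|x\|\to\infty}\|\delta(x)-x\|\ge\Lambda'\sqrt k.$$

Write $x=(x_1,x_\perp)$, $y=x_1/\sqrt k$ and $r=\|x_\perp\|^2/k$. Whatever $\theta$ may be, the observed $r$ is very unlikely to fall appreciably below $1$. We first design a normal mixture that behaves well for $r\ge1$. We then delete prior mass that is almost irrelevant in that region but would dominate the posterior near the origin. After the deletion, a distant component takes over there.

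A *profile* is a function
$$F(y,r)=A-\tfrac12u(y-a)^2-\tfrac12tr,\qquad 0<u,t\le1.$$
Put $K_F(y,r)=u^2(y-a)^2+t^2r$. For the normal marginal $e^{kF}$, expression (1) equals $k+k(K_F-2t)+O(1)$. We use two families:
$$F_\alpha(y,r)=y\eta-\tfrac12y^2-\tfrac12tr+j(c),\qquad0<\alpha\le\pi/2,$$
in the notation of Section 2.2, and
$$S_{a,t}(y,r)=1+\log(ta^2/2)-\tfrac12t\{(y-a)^2+r\},\qquad a>0,\quad0<t\le1.$$
The first family comes from the tangent lines of $f_*$, and it extends continuously to $F_0=\kappa-y^2/2$. Members of both families satisfy
$$F(0,0)\le j(1-t).\tag{9}$$

**LEMMA 2.** *Let $r\ge1$, and let $\alpha$ maximize $F_\alpha(y,r)$ over $[0,\pi/2]$. If $F_\alpha(y,r)>\kappa$ and $H:=K_{F_\alpha}(y,r)-2t>0$, then some member of the second family exceeds $F_\alpha$ at $(y,r)$.*

**PROOF.** We begin with a lower bound for the second family. Suppose that
$$0<\mu\le2,\qquad r_1\ge\max(r,4/3),\qquad y\ge\sqrt{\mu r_1}.\tag{10}$$
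Take $a=y+\sqrt{r_1/\mu}$ and $t'=2\mu/\{r_1(1+\mu)\}\le1$. Then
$$S_{a,t'}(y,r)\ge S_{a,t'}(y,r_1)=\log(t'a^2/2)\ge\log(1+\mu)>\mu/2.$$
It suffices, therefore, to find $\mu$ and $r_1$ satisfying (10) with $F_\alpha(y,r)\le\mu/2$.

Since $F_0\le\kappa$, we have $\alpha>0$. Put $z=(r-1)/\ell$. By (4),
$$\partial F_\alpha/\partial\alpha=\eta'\{y-Y(1+z)\}.$$
Hence $y=Y(1+z)$ if $\alpha<\pi/2$, and $y\ge Y(1+z)$ if $\alpha=\pi/2$.

For fixed $\alpha$, let $\Phi(z)$ be the value of $F_\alpha$ on the line $(y,r)=(Y(1+z),1+\ell z)$. Using $s^2+t^2=2t$, we find on this line that
$$H=Y^2z(z-z_0),\qquad\Phi(z)=\Phi(0)-\tfrac12H-\tfrac12tc\ell z,\tag{11}$$
where
$$z_0=\frac{2s}Y-\frac{t^2\ell}{Y^2},\qquad\Phi(0)=\tfrac12Y^2+Ys-\tfrac12t+j(c).$$
By Lemma 1, $w=T/Y$ lies in $[1,4/3]$. The expression $z_0=2(1+c)w-(1-c)(1+2c)w^2$ is concave in $w$, and its values at the two endpoints give
$$z_0\ge\tfrac89(1+c+2c^2).\tag{12}$$
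If $\alpha<\pi/2$, the hypothesis $H>0$ thus implies $z>z_0$ and $F_\alpha(y,r)\le\Phi(0)-tc\ell z_0/2$.

*Case 1: $c\ge3/5$.* Here $z_0\ge2$ and $c\ell\ge33/40$. Also $\Phi(0)\le T^2/2+t/2+\kappa\le\kappa+13t/16$. As $13/16<33/40$, we get $F_\alpha(y,r)\le\kappa$. So this case does not occur.

*Case 2: $0<c<3/5$.* Set
$$N=Y^2(1+z_0)=Y^2+2Ys-t^2\ell,\qquad\mu=\frac{Y^2(1+z_0)^2}{1+\ell z_0}.$$
Since $Y^2\le t$, $Ys\le t$ and $0\le\ell-1\le c$,
$$0<\mu\le N\le3t-t^2\le2,\qquad\mu\ge N-Y^2(\ell-1)z_0\ge N-tcz_0.$$
Since $2j(c)\le c^2/2$ and $t/(1+c)\ge1/4$,
$$2\Phi(0)=N-\frac{2c^2t}{1+c}+2j(c)\le N.$$
Thus $F_\alpha(y,r)\le\mu/2$. The ratio $y^2/r=Y^2(1+z)^2/(1+\ell z)$ increases with $z$, so it is at least $\mu$. Finally $r\ge17/9$ by (12). Hence (10) holds with $r_1=r$.

*Case 3: $c=0$.* Now $Y=\Lambda-1$, $y\ge Yr$ and $H=(y-\Lambda)^2+r-2$. Put $r_0=1+z_0\ge17/9$ and $\mu=Y^2r_0=\Lambda^2-2\in(0,2]$. Then $F_\alpha(y,r)=(\mu-H)/2<\mu/2$.

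If $r\ge r_0$, then (10) holds with $r_1=r$. If $r<r_0$, then (11) gives $H\le0$ at $(Yr,r)$. As $H$ decreases in $y$ for $y\le\Lambda$, we must have
$$y>\Lambda\ge Y+2-1/Y=\sqrt{\mu r_0}.$$
So (10) holds with $r_1=r_0$. $\square$

The next lemma reduces the two families to a finite set.

**LEMMA 3.** *Let $0<\varepsilon<1/4$ and $\lambda=1-\varepsilon$. There are $\zeta>0$ and a finite set $\mathcal F$ of profiles, satisfying (9) and including $F_{\pi/2}$, with the following property. If $r\ge1-\zeta$, $F\in\mathcal F$ and*
$$F(y,r)\ge\max\Big\{\kappa+\varepsilon,\ \max_{\tilde F\in\mathcal F}\tilde F(y,r)\Big\}-\zeta,\tag{13}$$
*then $\lambda K_F(y,r)-2t\le-\zeta$.*

**PROOF.** As $\alpha\to0$, the supremum of $F_\alpha$ over $\{r\ge1\}$ tends to $\kappa$. Choose $\alpha_0\in(0,\pi/2)$ so that this supremum is below $\kappa+\varepsilon$ for $\alpha<\alpha_0$.

Consider the points with $r\ge1$ at which some maximizing $\alpha$ has $F_\alpha\ge\kappa+\varepsilon$ and $\lambda K_{F_\alpha}\ge2t$. They form a compact set. By Lemma 2, it is covered by finitely many open sets $\{S_{a_i,t_i}>\max_\alpha F_\alpha\}$. Choose $t_0>0$ below all the $t_i$, and so small that $1+\log(t_0a_i^2/2)<\kappa$ for all $i$. Define the compact family
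$$\mathcal C=\{F_\alpha:\alpha_0\le\alpha\le\pi/2\}\cup\bigcup_i\{S_{a_i,t}:t_0\le t\le1\}.$$

Suppose $F$ is maximal in $\mathcal C$ at a point with $r\ge1$, with value at least $\kappa+\varepsilon$. We claim that $\lambda K_F<2t$ there. For $F=F_\alpha$ this follows from the covering. For $F=S_{a_i,t}$ we have $t>t_0$, so $\partial S_{a_i,t}/\partial t\ge0$, which says that $K_F\le2t$.

Now let $\mathcal F_n$ be a finite $1/n$-net of $\mathcal C$, in the parameters $(A,u,a,t)$, containing $F_{\pi/2}$. Suppose the lemma failed for every pair $(\mathcal F_n,\zeta=1/n)$. The offending points are bounded, since $u$ and $t$ are bounded away from zero on $\mathcal C$. A subsequential limit of these points and of the offending profiles would contradict the claim. $\square$

### 4.3. The prior and its risk

**PROOF OF THEOREM 3.** Fix $\varepsilon$, $\lambda$, $\mathcal F$ and $\zeta$ as in Lemma 3. Throughout, $k$ is large. The letter $C$ denotes positive constants, which may change from line to line but do not depend on $k$, $n$, $x$ or $\theta$.

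*Step 1: the prior.* Take centers $b_n=2^nk^{3/2}e_1$ for $n\ge1$, and let $D(x)=\min_n\|x-b_n\|/\sqrt k$. If $b_{n_0}$ is a center nearest to $x$, then
$$\|x-b_n\|\ge2^{n-2}k^{3/2}\qquad(n\ne n_0).\tag{14}$$

For $F\in\mathcal F$, put $c=1-t$ and
$$G_F(x)=\exp\{k\lambda(F(y,r)-\kappa-\varepsilon)\}.$$
This is the convolution of the $\mathcal N_k(0,\lambda^{-1}I_k)$ density with a multiple of a normal law, possibly degenerate, for a latent vector $\xi$. Given $x$, the law of $\xi_\perp$ is $\mathcal N_{k-1}(cx_\perp,(c/\lambda)I_{k-1})$. Restricting the law of $\xi$ to $\{\|\xi_\perp\|^2\ge kc(1+c)\}$ therefore multiplies $G_F$ by
$$Q_F(x)=P\{\|cx_\perp+\sqrt{c/\lambda}\,Z_\perp\|^2\ge kc(1+c)\}.$$
Note that $Q_F=1$ if $c=0$. In the same way, Lebesgue measure with a ball removed around each center gives
$$Q(x)=P\{\|x+\lambda^{-1/2}Z-b_n\|^2\ge2k\text{ for all }n\}.$$
Set
$$M(x)=Q(x)+\sum_n\sum_{F\in\mathcal F}(G_FQ_F)(x-b_n).$$

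We multiply $M$ by a slowly varying factor, which provides integrability and a small reserve of risk near every center. It combines a Strawderman-type marginal [13] with a sum of superharmonic translates, as in George [7]. Define
$$U_q(x)=\int_0^1v^{q-1}e^{-v\|x\|^2/(2k)}\,dv,\qquad U=U_{(k+1)/2},\qquad V(x)=1+\sum_nU_{1/2}(x-b_n),$$
and let $m=MUV$.

The function $m$ is a positive mixture of functions $e^{-\tau\|x-\xi\|^2/2}$ with $\lambda\le\tau\le\lambda+2/k<1$. Each of these is proportional to the marginal of the prior $\mathcal N_k(\xi,(\tau^{-1}-1)I_k)$. So $m$ is the marginal of a location and variance mixture of normals.

From $U_{1/2}(x)\le\min(2,\sqrt{2\pi k}/\|x\|)$ and (14), we get $V\le4$. From $G_F(x)\le e^{Ck-\|x\|^2/C}$ and (14), we get $M\le e^{Ck}$. For fixed $k$, $U(x)=O(\|x\|^{-k-1})$. Thus $m$ is integrable, and the prior can be normalized.

Write $\gamma=\beta+\Gamma$, where $\beta=\nabla\log(UV)$ and $\Gamma=\nabla\log M$.

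*Step 2: the reserve of risk.* Differentiation and integration by parts give
$$\nabla U_q=-\frac xkU_{q+1},\qquad\Delta U_q=\frac{\|x\|^2}{k^2}U_{q+2}-U_{q+1},\qquad\frac{\|x\|^2}kU_{q+1}=2qU_q-2e^{-\|x\|^2/(2k)}.$$
It follows that $\nabla\log U=-\omega x/\|x\|^2$, where $\omega$ is nondecreasing in $\|x\|$ and $0\le\omega\le\min(k+1,\|x\|^2/k)$. For $k\ge11$,
$$2\Delta\log U+\tfrac32\|\nabla\log U\|^2\le\frac{\omega}{\|x\|^2}\{-2(k-2)+\tfrac32(k+1)\}\le0.$$

Let $W(x)=\sum_nU_{3/2}(x-b_n)$, so that $W\le V$. The same identities give $\Delta V\le-(1-3/k)W$ and, by Schwarz's inequality, $\|\nabla V\|^2\le VW/k$. Therefore
$$2\Delta\log V+3\|\nabla\log V\|^2\le-(2-7/k)W/V\le-W/4.$$
Since $\|\beta\|^2\le\frac32\|\nabla\log U\|^2+3\|\nabla\log V\|^2$, we conclude that $\|\beta\|\le2$ and $2\operatorname{div}\beta+\|\beta\|^2\le-W/4$.

Now $U_{3/2}(x)\ge C^{-1}(1+\|x\|^2/k)^{-3/2}$. Stein's formula and Jensen's inequality yield
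$$E_\theta\|Z+\beta(X)\|^2\le k-C^{-1}\{2+D(\theta)^2\}^{-3/2}.\tag{15}$$
The loss of $\delta$ is $\|Z+\beta\|^2+L$, where $L=2(Z+\beta)\cdot\Gamma+\|\Gamma\|^2$. In Steps 3 and 4 we prove that
$$E_\theta L\le\exp\{-k(1+D(\theta)^2)/C\}.\tag{16}$$
For large $k$, (15) and (16) show that the risk is below $k$ for all $\theta$ simultaneously.

*Step 3: parameters far from the centers.* Inequality (2) applies to $M$, $Q$ and each $Q_F$. Since $M\ge Q\ge P\{Z_2\ge\sqrt{2k}\}\ge e^{-Ck}$, it gives $\|\Gamma\|^2\le Ck$. Hence $|L|\le C(k+\|Z\|^2)$, and for every event $\mathcal B$,
$$E_\theta[|L|\mathbf 1_{\mathcal B}]\le Ck\sqrt{P(\mathcal B)}.\tag{17}$$

Inequality (2) also gives $\|\nabla Q_F\|\le1$. So there is a constant $C_1\ge2$ such that, for $\|x\|\ge C_1\sqrt k$,
$$G_F(x)+\|\nabla(G_FQ_F)(x)\|+P\{\|x+\lambda^{-1/2}Z\|^2<2k\}\le e^{-\|x\|^2/C}.\tag{18}$$
Sum over the centers using (14), and apply (2) to $Q\le1$. This shows that $\|\Gamma(x)\|\le e^{-kD(x)^2/C}$ whenever $D(x)\ge C_1$.

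Suppose $D(\theta)\ge2C_1$. The event $\|Z\|>D(\theta)\sqrt k/2$ has probability at most $e^{-kD(\theta)^2/32}$, and outside it $D(X)\ge D(\theta)/2$. The last bound on $\Gamma$, together with (17), proves (16) for these $\theta$.

*Step 4: parameters near a center.* Suppose $D(\theta)<2C_1$, and measure $\theta$, $X$, $y$ and $r$ from the nearest center. For a constant $\sigma>0$ with $3\sigma<\min(\zeta,\varepsilon/2)$, let $\mathcal A$ be the event
$$|Z_1|\le\sigma\sqrt k,\qquad|\theta_\perp\cdot Z_\perp|\le\sigma k,\qquad\big|\|Z_\perp\|^2-k\big|\le\sigma k.$$
Its complement has probability at most $e^{-k/C}$. On $\mathcal A$, the point $(y,r)$ lies in a bounded set independent of $k$ and $\sigma$. Moreover $r\ge1-3\sigma$ and $|Z_\perp\cdot X_\perp/k-1|\le2\sigma$.

At such a point, if $c>0$, the squared norm in the definition of $Q_F$ has mean at least $k\{c(1+c)+c\varepsilon/2\}-C$. For the nearest center, the squared norm in the definition of $Q$ has mean at least $k(2+\varepsilon/2)$. The other centers contribute $O(e^{-k})$, by (14) and (18). Gaussian concentration thus shows that $Q$ and all the $Q_F$ are at least $1-e^{-k/C}$. By (2), their logarithmic gradients are $O(e^{-k/C})$.

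In particular, $M\ge\frac12\max(1,\max_FG_F)$. The weights $w_F=G_FQ_F/M$ sum to at most $1$, and $w_F\le2e^{-k\lambda\zeta}$ unless (13) holds. Therefore, on $\mathcal A$,
$$\Gamma=\sum_{F\text{ satisfying (13)}}w_F\Gamma_F+O(e^{-k/C}),\qquad\Gamma_F=\nabla\log G_F=-\lambda\big(\sqrt k\,u(y-a),\ tX_\perp\big).$$
For each $F$ in this sum,
$$2(Z+\beta)\cdot\Gamma_F+\|\Gamma_F\|^2=k\lambda\{\lambda K_F(y,r)-2t+O(\sigma+k^{-1/2})\},$$
with an implied constant independent of $\sigma$. By Lemma 3, this is negative once $\sigma$ is fixed small enough and $k$ is large.

The function $w\mapsto2(Z+\beta)\cdot w+\|w\|^2$ is convex and vanishes at $0$. Hence $L\le e^{-k/C}$ on $\mathcal A$. Applying (17) to the complement of $\mathcal A$ completes the proof of (16).

*Step 5: the influence.* Chernoff's bound states that $P\{\chi_k^2\ge k(1+w)\}\le e^{-kj(w)}$ for $w\ge0$. Since $0\le j'\le1/4$ on $[0,1]$, it gives
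$$Q_F(0)\le e^{-k(j(c)-\varepsilon/2)},\qquad Q(b_n)\le e^{-k(\kappa-\varepsilon/2)}.$$
By (9), (14) and (18), it follows that for every $n$,
$$\log M(b_n)\le k\{2\varepsilon-\lambda(\kappa+\varepsilon)\}.$$
On the other hand, the profile $F_{\pi/2}=\Lambda y-y^2/2-r/2$ has $Q_F=1$. Thus
$$\log M(b_n+h\sqrt k\,e_1)\ge k\lambda(\Lambda h-h^2/2-\kappa-\varepsilon).$$
Take $h=2\sqrt\varepsilon$. By the mean value theorem and $\|\beta\|\le2$, some $x_n$ on the segment between these two points satisfies
$$\|\gamma(x_n)\|\ge\{(1-\varepsilon)\Lambda-2\sqrt\varepsilon\}\sqrt k-2.$$
Since $\|x_n\|\to\infty$, the theorem follows on choosing $\varepsilon$ small and then $k$ large. $\square$

The estimator just constructed is the unique Bayes rule for a proper prior with finite Bayes risk, so it is admissible. It is also far from every estimator covered by Stein's condition.

**COROLLARY 2.** *For all sufficiently large $k$ there is a proper Bayes minimax estimator $\delta$ such that*
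$$\limsup_{\|x\|\to\infty}\|\delta(x)-\tilde\delta(x)\|\ge0.37\sqrt k$$
*for every generalized Bayes estimator $\tilde\delta$ whose marginal has a superharmonic square root.*

**PROOF.** Combine Theorems 2(i) and 3, noting that $\Lambda-\sqrt2\ge1+\pi/4-\sqrt2>0.37$. $\square$

## 5. Concluding remarks

As $k\to\infty$, the supremum of $\|\delta(x)-x\|/\sqrt k$ over all $x$ and all minimax priors tends to $\Lambda$. The limit is the same if the priors must be proper and the supremum over $x$ is replaced by the upper limit at infinity. Within either class underlying [5], the supremum tends to $\sqrt2$. No refinement of the conditions on the mixing density, and no extension of Stein's condition to nonspherical priors, can close this gap. Indeed, for $\Lambda'$ near $\Lambda$, the unbiased estimate (1) exceeds $2k$ at the points $x_n$ above, although the true risk is everywhere below $k$.

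For a Bayesian concerned with conflict between prior and data, minimaxity gives an explicit guarantee at every possible observation. With a spherical prior it also guarantees rejection. Without symmetry, rejection holds in the mean square sense of (8), but in high dimension there may be remote observations at which the prior has nearly the largest influence allowed.

Theorem 1 holds in every dimension, whereas its sharpness is asymptotic. The compactness argument in Lemma 3 gives no explicit dimension beyond which Theorem 3 applies, and we have not determined the best constant for a fixed $k$.

## REFERENCES

[1] BHAGWAT, P., STRAWDERMAN, W. E. and GEORGE, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

[2] BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[3] COVER, T. M. and THOMAS, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken, NJ.

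[4] DAWID, A. P. (1973). Posterior expectations for large observations. *Biometrika* **60** 664–667.

[5] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.

[6] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (2025). Constructing Bayes minimax estimators through integral transformations. arXiv:2505.07649.

[7] GEORGE, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14** 188–205.

[8] HODGES, J. L. and LEHMANN, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22. Univ. California Press, Berkeley.

[9] JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

[10] MARUYAMA, Y. and MATSUDA, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

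[11] PERICCHI, L. R. and SMITH, A. F. M. (1992). Exact and approximate posterior moments for a normal location parameter. *J. Roy. Statist. Soc. Ser. B* **54** 793–804.

[12] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[13] STRAWDERMAN, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.
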